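# Extragradient approach to two person games that are monotone up to rank $k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex two person non-zero sum games whose operator of partial gradients is Lipschitz and becomes monotone after adding a positive semidefinite matrix of rank at most $k$. The classical extragradient theorem concerns $k=0$. For a known matrix we give an extragradient method that converges to a Nash equilibrium whenever one exists. Suppose in addition that the strategy sets are compact and $k\ge1$ is fixed. Then the number of operator evaluations that deterministic methods need to reach relative residual $\varepsilon$, in the worst case over all dimensions, is $\varepsilon^{-\max\{(k+1)/2,\;k-1\}}$ up to logarithmic factors. The upper bound extends to smooth, jointly convex constraints under Slater's condition. On compact sets, a larger but still polynomial and dimension-free number of evaluations suffices when the matrix is unknown.

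**Keywords:** Non-zero sum game, non-monotone operator, extragradient method, convergence, oracle complexity.

## 1 Introduction

Two players choose strategies from nonempty closed convex sets $X_1$ and $X_2$. Put $\Omega=X_1\times X_2\subseteq R^n$ and $v=(x_1,x_2)$. The cost $f_i$ of player $i$ is convex and differentiable in $x_i$. A Nash equilibrium is a solution of

$$x_1^*\in\operatorname{Argmin}\{f_1(z_1,x_2^*)\mid z_1\in X_1\},\qquad x_2^*\in\operatorname{Argmin}\{f_2(x_1^*,z_2)\mid z_2\in X_2\}.\tag{1}$$

With $F=(\nabla_1f_1,\nabla_2f_2)$, this is the variational inequality $\mathrm{VI}(F)$:

$$v^*\in\Omega,\qquad\langle F(v^*),w-v^*\rangle\ge0\quad\forall w\in\Omega.\tag{2}$$

We say that the game has *defect at most $k$* if there are $L>0$ and a $k\times n$ matrix $P$ with $\|P\|\le1$ such that, for all $v,w\in\Omega$,

$$|F(v)-F(w)|\le L|v-w|,\qquad \langle F(v)-F(w),v-w\rangle\ge-L|P(v-w)|^2.\tag{3}$$

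Defect $0$ means monotonicity, and every game with Lipschitz $F$ has defect at most $n$. We measure accuracy by the residual

$$r(v)=L\,|v-\pi_\Omega(v-F(v)/L)|,\tag{4}$$

where $\pi_\Omega$ is the projection onto $\Omega$. The residual vanishes exactly at equilibria.

Antipin 2003 proved that the extragradient method of Korpelevich 1976 converges to an equilibrium under a positive semidefiniteness condition, which implies $k=0$. He also treated functional and coupled constraints, assuming that the dual iterates stay bounded. The case $k=0$ is now well understood. The last extragradient iterate has residual $\varepsilon$ after $O(\varepsilon^{-2})$ steps (Cai, Oikonomou and Zheng 2022), and the Lipschitz constant need not be known (Shen and Kılınç-Karzan 2026). Anchored variants attain the optimal order $\varepsilon^{-1}$ (Yoon and Ryu 2021; Cai, Oikonomou and Zheng 2024).

Guarantees without monotonicity mostly rest on the Minty condition or its weak form; see Diakonikolas, Daskalakis and Jordan 2021, Alacaoglu, Kim and Wright 2024, and Anagnostides et al. 2025. The Minty condition can fail already for $k=1$. With no structure at all one faces Brouwer's problem, whose complexity is exponential in the dimension (Hirsch, Papadimitriou and Vavasis 1989; Chen and Deng 2008).

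The closest earlier work concerns bimatrix games whose payoff matrices have a sum of rank $k$. These satisfy (3). Kannan and Theobald 2010 and Garg, Jiang and Mehta 2011 gave approximation schemes for fixed rank. Adsul et al. 2021 solved rank one exactly by a binary search over parametrized zero-sum games. Patris and Panageas 2024 gave a first-order method for rank one with about $\varepsilon^{-2}$ iterations. From this line of work we take the idea of turning the low-rank part into a parameter. Its algorithms rely on bilinear payoffs, and we know of no earlier complexity bounds for the nonlinear class (3) with $k\geq 1$ that are free of the dimension.

In this paper we first extend Antipin's convergence theorem to every $k$, for a method that is given $L$ and $P$ (Theorem 1). We do not retain the monotone decrease of the distance to the solution. Our main result, Theorems 2 and 3, concerns compact $\Omega$ of diameter at most $D$, fixed $k\ge1$ and known $P$. It says that the dimension-free deterministic complexity of reaching $r(v)\le\varepsilon LD$ is, up to logarithmic factors,

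$$\varepsilon^{-\gamma_k},\qquad\gamma_k=\max\{(k+1)/2,\ k-1\}.\tag{5}$$

The exponents are $1,\ 3/2,\ 2,\ 3,\ 4,\dots$. Thus one non-monotone direction costs only logarithms. For $k\ge3$ the whole game is essentially no harder than a fixed point problem in $R^k$. Solving a separate monotone problem at each step of a fixed point search would give the exponent $k$.

Theorem 4 removes the knowledge of $P$, with a larger exponent that we do not claim to be optimal. Theorem 5 treats convex functional and coupled constraints.

## 2 Discussion of the problem

Put $s=f_1+f_2$. Written out, Antipin's condition is

$$s(z_1,z_2)-s(x_1,z_2)-s(z_1,x_2)+s(x_1,x_2)\ge0\qquad\forall x_i,z_i\in X_i.$$

Exchanging $x_1$ and $z_1$ reverses the sign of the left side, so that side is zero. Hence $s=s_1(x_1)+s_2(x_2)$. Then $F$ is the saddle operator of the convex-concave function $f_1-s_2$, and it is monotone.

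Here are three wider classes with defect at most $k$. In each we assume that $F$ is Lipschitz and take $L$ large enough.

* Let $s=s_1(x_1)+s_2(x_2)+\langle A_1x_1,A_2x_2\rangle$, where $A_1,A_2$ have $k$ rows. Subtracting the last term from $f_2$ leaves a monotone game. So increments satisfy $\langle\Delta F,\Delta v\rangle\ge\langle A_1\Delta x_1,A_2\Delta x_2\rangle\ge-\frac14|A_1\Delta x_1-A_2\Delta x_2|^2$.
* Let $F(v)=F_0(v)+P^\top\Psi(Pv)$, where $F_0$ is monotone and $\Psi$ is any Lipschitz map of $R^k$.
* Let $X_1\subseteq R^k$, and let $f_2$ be strongly convex in $x_2$, uniformly in $x_1$. Then (3) holds with $Pv=x_1$ by Young's inequality.

For example, $f_1=f_2=-x_1x_2$ on $[-1,1]^2$ has defect one. The values of $\langle F(w),w-v\rangle$ at $w=\pm(1,1)$ add up to $-4$ for every $v$, so the Minty condition fails.

Dividing the costs by $L$, we take $L=1$ in the rest of this section and in the constructions of Sections 3, 4 and 6. Constants in $O(\cdot)$ depend only on $k$, except in Section 7.

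The projection is nonexpansive. Hence, for any $v,w\in\Omega$ and any solution $u$ of $\mathrm{VI}(T)$,

$$|r(v)-r(w)|\le3|v-w|,\qquad r(u)\le|T(u)-F(u)|.\tag{6}$$

We also use the following property of projections (Gafni and Bertsekas 1984):

$$\alpha^{-1}|v-\pi_\Omega(v-\alpha F(v))|\ \text{ is nonincreasing in }\alpha>0.\tag{7}$$

By the projection inequality and the Lipschitz condition, the point $v^+=\pi_\Omega(v-F(v))$ satisfies

$$\langle F(v^+),w-v^+\rangle\ge-2r(v)|w-v^+|\qquad\forall w\in\Omega.\tag{8}$$

So on a set of diameter $D$ no player can gain more than $2Dr(v)$ by deviating from $v^+$.

For a parameter $b\in R^k$ define

$$M_b(v)=F(v)+2P^\top(Pv-b).\tag{9}$$

This operator is $3$-Lipschitz and agrees with $F$ where $Pv=b$. By (3),

$$\langle M_b(v)-M_{b'}(w),v-w\rangle\ge|P(v-w)|^2-2|b-b'|\,|P(v-w)|.\tag{10}$$

In particular $M_b$ is monotone. We shall combine (10) with the fact that solutions $u,u'$ of $\mathrm{VI}(T)$ and $\mathrm{VI}(T')$ satisfy $\langle T(u)-T'(u'),u-u'\rangle\le0$.

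The auxiliary operators $T$ below are $6$-Lipschitz and $\mu$-strongly monotone for some $\mu\in(0,1]$. We apply to them the two half-steps

$$\bar v=\pi_\Omega(v-\alpha T(v)),\qquad v_{\rm new}=\pi_\Omega(v-\alpha T(\bar v)),\qquad\alpha=1/24.\tag{11}$$

If $u$ solves $\mathrm{VI}(T)$, Korpelevich's inequality gives

$$|v_{\rm new}-u|^2\le|v-u|^2-(1-36\alpha^2)|v-\bar v|^2-2\alpha\mu|\bar v-u|^2\le(1-\mu/24)|v-u|^2.\tag{12}$$

## 3 Extragradient game method on closed convex sets

Let $a\in\Omega$ and $0<\eta\le\rho/2$, and put $\mu=\eta^2/\rho^2$. The *scan* $(a,\rho,\eta)$ runs through an $\eta$-net of the ball $|b-Pa|\le\rho$ with $O((\rho/\eta)^k)$ points. For each $b$ it applies (11) to $T(v)=M_b(v)+\mu(v-a)$, starting at $a$. It takes enough steps for (12) to reduce the distance to the solution by the factor $\eta/(8\rho)$. The scan *succeeds* if some end point $v$ satisfies

$$|v-a|\le2\rho,\qquad r(v)\le9\eta,\tag{13}$$

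and it then returns such a point. It uses $O((\rho/\eta)^{k+2}\ln(\rho/\eta))$ evaluations of $F$.

The scan succeeds whenever there is an equilibrium $v^*$ with $|v^*-a|\le\rho$. To see this, take $b$ in the net with $|b-Pv^*|\le\eta$, and let $u$ solve $\mathrm{VI}(T)$. The point $v^*$ solves $\mathrm{VI}(M_{Pv^*})$. From (10) and $2\langle u-a,u-v^*\rangle\ge|u-a|^2-\rho^2$ we get

$$(|P(u-v^*)|-\eta)^2+\tfrac\mu2|u-a|^2\le\tfrac32\eta^2.$$

Hence $|u-a|\le\sqrt3\rho$ and $|Pu-b|\le(2+\sqrt{3/2})\eta$. By (6), $r(u)\le2|Pu-b|+\mu|u-a|\le8.2\eta$. The end point is within $\eta/4$ of $u$, so it satisfies (13).

The method keeps a radius $R>0$ and a list of centers $a_0,\dots,a_d$. Initially the list contains only a starting point $a_0\in\Omega$. At stage $s=1,2,\dots$ it performs the scans

$$(a_j,\ 2^{-j}R,\ 2^{-s}R),\qquad j=d,d-1,\dots,0,\tag{14}$$

until one succeeds. If this happens at index $j$, the returned point is called $v^s$ and the list becomes $a_0,\dots,a_j,v^s$. Thus $d<s$ at the start of stage $s$. If all scans fail, the method doubles $R$ and restarts from stage $1$ with the list $a_0$.

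**Theorem 1** *Let $\Omega$ be closed and convex, let game (1) have an equilibrium, and let (3) hold with known $L$ and $P$. Then method (14) restarts finitely often. After the last restart the whole sequence $v^s$ converges to an equilibrium, $r(v^s)\le9LR\,2^{-s}$, and the first $s$ stages use $O(s2^{(k+2)s})$ evaluations of $F$.*

**Proof.** Let $S$ be the set of equilibria. Once $R\ge\operatorname{dist}(a_0,S)$, the scan about $a_0$ cannot fail, so there are finitely many restarts. Consider the run after the last one. The residual bound is (13), and the bound on evaluations follows by summing over the scans.

In every list $|a_{j+1}-a_j|\le2^{1-j}R$. So all entries after $a_j$ lie within $2^{2-j}R$ of it. In particular $v^s$ is bounded. Since $r$ is continuous and $r(v^s)\to0$, we have $\operatorname{dist}(v^s,S)\to0$.

We show by induction that each position of the list is eventually filled by an entry that is never removed. This is true of position $0$. Suppose it is true of positions $0,\dots,j$. From some stage on, position $j+1$ is then always filled. Its entry is replaced only when the scan about it fails, and the replacement is the current $v^s$. For large $s$ we have $\operatorname{dist}(v^s,S)\le2^{-j-1}R$, and a scan about such a center at position $j+1$ never fails. This completes the induction.

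It follows that, for each $j$, all late $v^s$ lie in one ball of radius $2^{2-j}R$. So the sequence is Cauchy, and its limit belongs to $S$. ∎

## 4 Multilevel extragradient game method

Now let $k\ge1$ and let $\Omega$ be compact, of diameter at most $D$. After translation and scaling, $L=D=1$ and $0\in\Omega$, so $|v|\le1$ on $\Omega$.

We look for a parameter $b$ at which a regularized solution $u$ of $\mathrm{VI}(M_b)$ satisfies $Pu\approx b$. Strong regularization makes (11) fast but normally spoils the residual. We therefore regularize strongly only in directions orthogonal to the solutions already found at nearby parameters on a coarser grid. The geometric growth of the regularization is borrowed from Allen-Zhu 2018.

**The auxiliary problems.** Fix an integer $J\ge1$. For $j=0,\dots,J$ put

$$\eta=4^{-J},\qquad\delta_j=2^{-J-j},\qquad\mu_j=4^{j-J},\qquad Q=[-2,2]^k,\qquad Q_j=Q\cap\delta_jZ^k.$$

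Then $\mu_0=\delta_J=\eta$ and $\sqrt{\mu_j}\,\delta_j=\eta$. Further, put

$$W=28\sqrt{kJ},\qquad\tau=\eta^2(\eta/5)^k,\qquad\omega_j(x)=\max\{e^{-|x|/(W\delta_j)}-\tau,\ 0\}.$$

We define matrices $H_j(b)$ for $b\in Q$ and points $v_j(q)$ for $q\in Q_j$ recursively. Let $H_0(b)=\mu_0I$ and, for $j\ge1$,

$$H_j(b)=\Big(\mu_j^{-1}I+\delta_j^{-2}\sum_{q\in Q_{j-1}}\omega_j(b-q)\,v_{j-1}(q)v_{j-1}(q)^\top\Big)^{-1}.\tag{15}$$

Let $u_j(b)$ be the solution of the variational inequality with the $\mu_0$-strongly monotone operator

$$T_{j,b}(v)=M_b(v)+\sum_{i=0}^jH_i(b)v.\tag{16}$$

The point $v_j(q)\in\Omega$ is the output of the deterministic procedure described next. It will satisfy

$$|v_j(q)-u_j(q)|\le\eta.\tag{17}$$

These points are computed only when needed, and are then stored.

**Computation at one node.** Let $V$ be the span of those $v_{j-1}(q')$ for which $\omega_j(q-q')>0$, with $V=\{0\}$ if $j=0$. Such nodes satisfy $|q-q'|<\Lambda\delta_j$, where $\Lambda=W\ln(1/\tau)=O(J^{3/2})$. So $\nu=\dim V=O(\Lambda^k)$. If $\Pi$ is the orthogonal projector onto $V$, then $H_j(q)\succeq\mu_j(I-\Pi)$.

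For $z\in V$ the operator $T_{j,q}(v)+\mu_j(\Pi v-z)$ is therefore $\mu_j$-strongly monotone, and it is $6$-Lipschitz. Let $u^z$ solve its variational inequality. Put $u^*=u_j(q)$, $z^*=\Pi u^*$ and $h=z-\Pi u^z$. Comparing the two variational inequalities gives $\mu_j\langle h,u^z-u^*\rangle\ge\mu_0|u^z-u^*|^2$. Consequently

$$|u^z-u^*|\le|h|/\eta,\qquad\langle h,z-z^*\rangle\ge|h|^2.\tag{18}$$

We locate $z^*$ by the ellipsoid method in $V$, as Huang, Khachiyan and Sikorski 1999 do for contractions. Put $\kappa=\eta^2/4$ and $\zeta=\kappa^2/7$, and start from the ball of radius $2$ about the origin.

At a center $z$ with $|z|>2$, cut with normal $z$. At a center with $|z|\le2$, use (11) to find $\tilde u\in\Omega$ within $\zeta$ of $u^z$, and put $\tilde h=z-\Pi\tilde u$. If $|\tilde h|\le2\kappa$, return $v_j(q)=\tilde u$. Then (17) holds, because $3\kappa/\eta+\zeta\le\eta$. Otherwise $|h|\ge\kappa$, and we cut with normal $\tilde h$. In that case, for $y\in V$ with $|y-z^*|\le\zeta$,

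$$\langle\tilde h,z-y\rangle\ge\kappa^2-\zeta|z-z^*|-\zeta|\tilde h|\ge\kappa^2-6\zeta>0.$$

Thus both kinds of cut keep the ball of radius $\zeta$ about $z^*$. A central cut multiplies the volume by at most $e^{-1/(2\nu+2)}$, so the procedure stops after $O(1+\nu^2J)$ steps. By (12), once the matrices in (16) are available,

$$v_j(q)\ \text{ costs }\ O(J^{3k+2}/\mu_j)\ \text{ evaluations of }F.\tag{19}$$

**Dependence on the parameter.** Write $\|x\|_{i,b}^2=\langle H_i(b)x,x\rangle$. Let $i\ge1$, $b,b'\in Q$ and $t=|b-b'|/(W\delta_i)$. By the definition of $\omega_i$,

$$\omega_i(b'-q)\le e^t\omega_i(b-q)+(e^t-1)\tau.$$

Since $|Q_{i-1}|\le(5/\eta)^k$, we have $\delta_i^{-2}\tau|Q_{i-1}|\le1\le\mu_i^{-1}$. Substitution in (15) gives $H_i(b')^{-1}\preceq e^tH_i(b)^{-1}$, and the same holds with $b,b'$ exchanged. For $t\le1/2$ we have $e^{t/2}\le1+t$ and $(e^t-1)e^{t/2}\le2t$. So for such $t$,

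$$\|x\|_{i,b}\le(1+t)\|x\|_{i,b'},\qquad|\langle(H_i(b)-H_i(b'))x,y\rangle|\le2t\,\|x\|_{i,b'}\|y\|_{i,b}.\tag{20}$$

The key estimate is

$$\|u_j(b)\|_{i,b}\le7\sqrt k\,(2\delta_i-\delta_j)\qquad\text{for }1\le i\le j\le J,\ b\in Q.\tag{21}$$

We prove it by induction on $j$; for $j=0$ there is nothing to prove. Choose $q\in Q_{j-1}$ with $|b-q|\le\sqrt k\,\delta_j$, and put

$$u=u_j(b),\qquad u'=u_{j-1}(q),\qquad\Delta=u-u',\qquad E^2=|P\Delta|^2+\sum_{i=0}^j\|\Delta\|_{i,b}^2.$$

We have $\omega_j(b-q)\ge1/4$, so (15) gives $\|v_{j-1}(q)\|_{j,b}\le2\delta_j$. By (17) and $H_j(b)\preceq I$, it follows that $\|u'\|_{j,b}\le3\delta_j$. For $1\le i<j$ let $t_i=|b-q|/(W\delta_i)\le1/28$. The induction hypothesis gives

$$2t_i\|u'\|_{i,q}\le28\sqrt k\,|b-q|/W=|b-q|/\sqrt J.\tag{22}$$

Now expand $\langle T_{j,b}(u)-T_{j-1,q}(u'),\Delta\rangle\le0$ and use (10), (20) and (22):

$$E^2\le2|b-q||P\Delta|+\frac{|b-q|}{\sqrt J}\sum_{i=1}^{j-1}\|\Delta\|_{i,b}+3\delta_j\|\Delta\|_{j,b}.\tag{23}$$

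By the Cauchy–Schwarz inequality, $E^2\le5|b-q|^2+9\delta_j^2$, so $E\le4\sqrt k\,\delta_j$. Hence $\|u\|_{j,b}\le3\delta_j+E\le7\sqrt k\,\delta_j$, which is (21) for $i=j$. For $i<j$, (20) and (22) give

$$\|u\|_{i,b}\le\|u'\|_{i,q}+\tfrac12|b-q|+E\le7\sqrt k\,(2\delta_i-\delta_{j-1})+7\sqrt k\,\delta_j.$$

Since $\delta_{j-1}=2\delta_j$, this proves (21).

We draw two consequences. First, $H_i(b)\preceq\mu_iI$ and (21) give $|H_i(b)u_J(b)|\le14\sqrt k\,\eta$ for $i\ge1$. So by (6),

$$r(u_J(b))\le2|Pu_J(b)-b|+(1+14\sqrt kJ)\eta.\tag{24}$$

Second, let $b,b'\in Q$ with $|b-b'|\le\sqrt k\,\eta$. Repeat the derivation of (23) for $u_J(b)$ and $u_J(b')$. The sum now runs up to $J$, and the last term is absent. Therefore

$$|Pu_J(b)-Pu_J(b')|\le\sqrt5\,|b-b'|.\tag{25}$$

**The search.** We use a cubical Sperner labelling (Kuhn 1960) and bisection by parity, in the manner of Chen and Deng 2008. For $q\in Q_J$ put $d(q)=Pv_J(q)-q$. Label $q$ by the least $i$ with $d_i(q)<0$, or by $0$ if there is none. Since $|Pv_J(q)|\le1$, the label is never $i$ on the facet $q_i=-2$, and it lies in $\{1,\dots,i\}$ on the facet $q_i=2$.

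Triangulate the grid cells in the standard way. Call a simplex *complete* if it carries all labels $0,\dots,k$. Call a $(k-1)$-dimensional face a *door* if it carries $0,\dots,k-1$. A complete simplex has one door, and any other simplex has zero or two. So in any box made of grid cells, the number of complete simplices has the parity of the number of boundary doors.

For $Q$ itself this number is odd, by induction on the dimension. Indeed, boundary doors can lie only in the facet $q_k=-2$, where the same boundary rules hold in dimension $k-1$.

The method halves the current box across a longest side, counts the boundary doors of the halves, and keeps a half with an odd count. After $k(2J+2)$ halvings one cell remains, and it contains a complete simplex. The output is $v_J(q)$, where $q$ is the vertex of that simplex labelled $0$.

**Theorem 2** *Let $\Omega$ be compact and convex, of diameter at most $D$, and let (3) hold with $k\ge1$ and known $L$ and $P$. For $0<\varepsilon\le1/2$ let $J$ be the least positive integer with $32kJ4^{-J}\le\varepsilon$. Then the multilevel method returns $v\in\Omega$ with $r(v)\le\varepsilon LD$ after*

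$$O\big(\varepsilon^{-\gamma_k}\ln^{c}(1/\varepsilon)\big)$$

*evaluations of $F$ and projections onto $\Omega$. Here $c$ and the implied constant depend only on $k$.*

**Proof.** For vertices $q,q'$ of one cell, (17) and (25) give $|d(q)-d(q')|\le6\sqrt k\,\eta$. At the output vertex $q$ all $d_i(q)$ are nonnegative, while $d_i<0$ at the vertex labelled $i$. Hence $|d(q)|\le6k\eta$. By (6), (17) and (24),

$$r(v_J(q))\le3\eta+2(6k+1)\eta+(1+14\sqrt kJ)\eta\le32kJ\eta\le\varepsilon.$$

It remains to count the nodes. Labels are needed only on a union $\Gamma$ of $O(J)$ hyperplanes parallel to the facets of $Q$. The computation of $v_j(q)$ calls for $v_{i-1}(q')$ only if $i\le j$ and $|q-q'|<\Lambda\delta_i$. Levels strictly decrease along a chain of calls. So every node needed at level $l$ lies within distance $\Lambda\sum_{i>l}\delta_i\le\Lambda\delta_l$ of $\Gamma$. There are $O(J\Lambda\delta_l^{1-k})$ such nodes.

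By (19), the total cost is, up to a constant and a power of $J$, at most

$$\sum_{l=0}^J\frac{\delta_l^{1-k}}{\mu_l}=\eta^{-2}\sum_{l=0}^J\delta_l^{3-k}\le(J+1)\max\{\eta^{-(k+1)/2},\ \eta^{1-k}\},$$

because $\eta\le\delta_l\le\sqrt\eta$. Finally, $J=O(\ln(1/\varepsilon))$ and $1/\eta=O(J/\varepsilon)$. ∎

Each matrix (15) is a multiple of $I$ plus a matrix of rank $O(\Lambda^k)$. So the remaining arithmetic per evaluation is $n$ times a power of $\ln(1/\varepsilon)$. The proof did not use the product form of $\Omega$, and it applies to any variational inequality satisfying (3) on a compact convex set.

## 5 Game problems that are hard for all deterministic methods

We now show that the exponent $\gamma_k$ cannot be lowered. A method is given $\Omega$, $L$ and $P$, and it learns about the game only by evaluating $F$ at points of $\Omega$.

We use the following theorem of Chen and Deng 2008. For $k\ge2$ there are $K\ge1$ and $c>0$, depending on $k$, with this property for all small $\sigma>0$. Suppose that a deterministic algorithm finds $u$ with $|\chi(u)-u|\le\sigma$ for every $\chi:[0,1]^k\to[0,1]^k$ such that $\chi-I$ is $K$-Lipschitz. Then it needs at least $c\sigma^{1-k}$ evaluations of $\chi$ in the worst case. Their use of the maximum norm affects only the constants. For $k=1$ the statement says that one evaluation is needed, which is clear.

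Our plan is to hide each value of $\chi$ behind a chain of $m$ unknown directions. The difficulty is to stop a method from advancing along many chains with one evaluation. So each chain is switched off away from its own grid node. The chains are made nonlinear in order that this switching preserves (3).

**The game.** Let $1/\delta$ and $m$ be positive integers, and let $G=[0,1]^k\cap\delta Z^k$. For $q\in G$ and $u\in[0,1]^k$ put

$$\theta_q(u)=\prod_{i=1}^k\cos\frac{\pi(u_i-q_i)}{2\delta}\quad\text{if }|u-q|_\infty<\delta,\qquad\theta_q(u)=0\quad\text{otherwise}.$$

Call $q$ *active* at $u$ if $\theta_q(u)>0$. At most $2^k$ nodes are active. Along any segment, with dots denoting derivatives, we have at all but finitely many points

$$\sum_q\theta_q^2=1,\qquad\sum_q\dot\theta_q^2=\frac{\pi^2}{4\delta^2}|\dot u|^2;\tag{26}$$

the first identity holds everywhere. Put $\sigma=2K\sqrt k\,\delta$. Let $s(u)$ be the projection of $(\chi(u)-u)/\sigma$ onto the unit ball of $R^k$.

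Let $C=\{z\in R^m\mid\delta\ge z_1\ge\dots\ge z_m\ge0\}$. For $z\in C$, with $z_0=\delta$, define

$$A(z)_t=\psi(z_{t-1})-\psi(z_t)\quad(1\le t\le m),\qquad\psi(x)=x-\frac{x^2}{4\delta}.$$

On $[0,\delta]$ we have $1/2\le\psi'\le1$, so $0\le A(z)_t\le z_{t-1}-z_t$.

Take orthonormal vectors $e_t^q\in R^{n'}$ for $q\in G$ and $1\le t\le m$. For $y\in R^{n'}$ let $z^q$ be the projection of $(\langle y,e^q_t\rangle)_{t=1}^m$ onto $C$. Define $\mathcal N(u,y)=(U,Y)$ by

$$U=u+\frac18\sum_q\theta_q(u)^2z_m^q\,s(q),\qquad Y=\sum_{q,t}\Big(z^q+\frac14\theta_q(u)^2A(z^q)\Big)_te_t^q.\tag{27}$$

Let $B$ be the unit ball of $R^{n'}$. We use an imitation game (compare McLennan and Tourky 2010):

$$X_1=X_2=X=[0,1]^k\times B,\qquad f_1=\tfrac12|x_1-\mathcal N(x_2)|^2,\qquad f_2=\tfrac12|x_2-x_1|^2.\tag{28}$$

**The defect of the game.** Move $u$ and all $z^q\in C$ along a segment. Fix $q$ and omit it from the notation. Put $h=\dot z$, $h_0=0$ and $a_t=\psi'(z_t)$, so that $1/2=a_0\le a_1\le\dots\le a_m\le1$. Then

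$$-\dot A_t=a_{t-1}(h_t-h_{t-1})+(a_t-a_{t-1})h_t.$$

Summation by parts gives $-2\langle h,\dot A\rangle=\mathcal D$, where

$$\mathcal D=\sum_ta_{t-1}(h_t-h_{t-1})^2+\sum_t(a_t-a_{t-1})h_t^2+a_mh_m^2.$$

The Cauchy–Schwarz inequality and $a_t\le1$ give $|\dot A|^2\le\mathcal D$. Also $\sum_tA_t\le\delta$ and $0\le A_t\le2\delta(a_t-a_{t-1})$. Hence $|A|\le\delta$ and

$$\langle A,h\rangle^2\le\Big(\sum_tA_t\Big)\Big(\sum_tA_th_t^2\Big)\le2\delta^2\mathcal D.$$

It follows that

$$\begin{aligned}\big|h+\tfrac14\theta^2\dot A+\tfrac12\theta\dot\theta A\big|^2&\le|h|^2-\tfrac14\theta^2\mathcal D+\theta\dot\theta\langle A,h\rangle+\tfrac18\theta^2\mathcal D+\tfrac12\delta^2\dot\theta^2\\&\le|h|^2-\tfrac1{16}\theta^2\mathcal D+9\delta^2\dot\theta^2.\end{aligned}$$

Sum over $q$, and use (26) and $\mathcal D\ge h_m^2/2$. With $\Sigma=\sum_q\theta_q^2(\dot z_m^q)^2$ we obtain

$$|\dot Y|^2\le\sum_q|\dot z^q|^2-\tfrac1{32}\Sigma+23|\dot u|^2.$$

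From (26) and (27), $|\dot U|\le(1+\pi/8)|\dot u|+\sqrt\Sigma/8$, so $|\dot U|^2\le4|\dot u|^2+\Sigma/32$. We add the two bounds, take square roots and integrate along the segment. Since $y\mapsto(z^q)_q$ is nonexpansive, increments satisfy

$$|\Delta\mathcal N|^2\le|\Delta y|^2+27|\Delta u|^2.\tag{29}$$

The operator of game (28) is $F=(x_1-\mathcal N(x_2),\ x_2-x_1)$. By (29) it is $7$-Lipschitz. Writing $x_2=(u,y)$, we also get

$$\langle\Delta F,\Delta v\rangle\ge\tfrac12|\Delta x_2|^2-\tfrac12|\Delta\mathcal N|^2\ge-13|\Delta u|^2.$$

So (3) holds with $L=13$ and $Pv=u$. The diameter of $\Omega$ is $D=\sqrt{2k+8}$.

**Approximate equilibria.** Suppose that $r(v)\le\xi$, where

$$2^{k+8}\sqrt m\,\xi<\delta,\qquad2^{k+2}m\delta^2\le1.\tag{30}$$

We claim that $x_2=(u,y)$ then satisfies $|\chi(u)-u|\le\sigma$.

By (7), $|v-\pi_\Omega(v-F(v))|\le\xi$. Hence $|x_2-\pi_X\mathcal N(x_2)|\le2\xi$.

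For fixed $u$ the map $y\mapsto Y$ is nonexpansive. It fixes the point $y^*=\delta\sum e_t^q$, where the sum is over active $q$ and all $t$. By (30), $|y^*|\le1/2$. If $|Y|>1$, put $p=Y/|Y|$. Then $\langle p,p-y^*\rangle\ge|p-y^*|/3$, and therefore

$$|p-y^*|+\tfrac13(|Y|-1)\le|Y-y^*|\le|y-y^*|\le|p-y^*|+2\xi.$$

So $|Y|\le1+6\xi$ in all cases, and $|y-Y|\le8\xi$.

The coordinates of $Y$ along each chain form a point of $C$. Projecting onto $C$ therefore gives $\theta_q^2|A(z^q)|\le32\xi$. Also $(\delta-z^q_m)/2\le\sum_tA(z^q)_t\le\sqrt m\,|A(z^q)|$. Thus $\theta_q^2(\delta-z_m^q)\le64\sqrt m\,\xi$.

Put $U_0=u+\frac\delta8\sum_q\theta_q^2s(q)$, and let $\pi_0$ be the projection onto $[0,1]^k$. We obtain

$$|u-\pi_0U_0|\le2\xi+|U-U_0|\le2^{k+4}\sqrt m\,\xi<\delta/16.\tag{31}$$

Suppose that $|\chi(u)-u|>\sigma$. Then $|s(u)|=1$, and $u+\frac\delta8s(u)$ lies between $u$ and $\chi(u)$, hence in the cube. For active $q$ we have $|s(q)-s(u)|\le1/2$. So this point is within $\delta/16$ of $U_0$, and thus of $\pi_0U_0$. This contradicts (31) and proves the claim.

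**Theorem 3** *For each $k\ge1$ there are $c_k,\varepsilon_k>0$ with the following property. Let $L,D>0$ and $0<\varepsilon\le\varepsilon_k$. Suppose that a deterministic method, given $\Omega$, $L$ and $P$, finds a point with $r(v)\le\varepsilon LD$ within $N$ evaluations of $F$ for every game (1), of any dimension, that satisfies (3) and has $\operatorname{diam}\Omega\le D$. Then $N\ge c_k\varepsilon^{-\gamma_k}$.*

**Proof.** By scaling we may take $L=13$ and $D=\sqrt{2k+8}$. Put $\xi=\varepsilon LD$, choose $\delta$ and $m$ satisfying (30), and let $n'=N+1+m|G|$. Given access to $\chi$, we run the method on game (28) and treat its output as one more query. As in Nemirovsky and Yudin 1983, the vectors $e_t^q$ are chosen during the run.

Let $p_q$ be the number of vectors of chain $q$ chosen before the current query, whose second component is $x_2=(u,y)$. For each active $q$ with $p_q<m$, choose a unit vector $e^q_{p_q+1}$ by a fixed rule. We require it to be orthogonal to all vectors already chosen and to the vectors $y$ of all queries so far, including the current one. For each active $q$ with $p_q=m$, evaluate $\chi(q)$ unless it is already known. After the run, choose the remaining vectors in the same way. The dimension $n'$ leaves room for all these choices.

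At each query, $\langle y,e_t^q\rangle=0$ for $t>p_q$. Then also $z_t^q=0$ for $t>p_q$, because setting these entries to zero keeps a point in $C$ and does not increase its distance from the vector being projected. Hence $A(z^q)_t=0$ for $t>p_q+1$, and $z_m^q=0$ unless $p_q=m$. So (27) can be computed from the available data, and every answer agrees with the final game.

By the claim above, the output yields $u$ with $|\chi(u)-u|\le\sigma$. A value $\chi(q)$ is requested only after $q$ has been active in $m$ queries. We have thus built a deterministic fixed point algorithm with at most $2^k(N+1)/m$ evaluations. For small $\delta$, the theorem of Chen and Deng gives

$$N+1\ge c'm\,\delta^{1-k},$$

where $c'>0$ depends only on $k$.

For small $\varepsilon$, conditions (30) allow $m=1$ with $\delta$ of order $\varepsilon$. This gives the exponent $k-1$. They also allow $\delta$ of order $\sqrt\varepsilon$ with $m$ a small multiple of $1/\varepsilon$. This gives the exponent $(k+1)/2$. ∎

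## 6 Extragradient game method with unknown directions

Here $k$, $L$ and $D$ are given but $P$ is not. We normalize as in Section 4 and put $\sigma=\varepsilon/30$. For the analysis only, let $u(b)$ be some solution of $\mathrm{VI}(M_b)$; it exists by compactness.

At a point $v$ with $r(v)>\varepsilon$, make a prediction step and form the correction direction of Solodov and Tseng 1996:

$$\bar v=\pi_\Omega\big(v-\tfrac1{10}F(v)\big),\qquad d=v-\bar v,\qquad h=d-\tfrac1{10}(F(v)-F(\bar v)),\qquad\hat h=h/|h|.\tag{32}$$

By (7), $|d|\ge3\sigma$. Also $\langle h,d\rangle\ge0.9|d|^2$ and $|h|\le1.1|d|$. By (10), $\langle M_b(\bar v),\bar v-u(b)\rangle\ge|P(\bar v-u(b))|^2$. Together with (9) and the projection inequality, this gives

$$10\langle h,\bar v-u(b)\rangle\ge\langle F(\bar v),\bar v-u(b)\rangle\ge-|P\bar v-b|^2.$$

If $|Pv-b|\le3\sigma$, then $|P\bar v-b|\le2|d|$, so $\langle h,v-u(b)\rangle\ge|d|^2/2$. Therefore

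$$\langle\hat h,v-u(b)\rangle\ge\sigma\qquad\text{whenever }|Pv-b|\le3\sigma.\tag{33}$$

We exploit (33) with two devices from online learning. One is playing a fixed point of an averaged map (Gordon, Greenwald and Marks 2008; Kakade and Foster 2008). The other is a family of experts indexed by their mistakes (Ben-David, Pál and Shalev-Shwartz 2009).

Let $\mathcal C$ be a $\sigma/2$-net of the unit ball of $R^k$, with $|\mathcal C|=O(\sigma^{-k})$. For $x\in R^k$ let $x'$ be its projection onto that ball. Let $\lambda_c(x)$, $c\in\mathcal C$, be proportional to $\max\{\sigma-|c-x'|,0\}$ and have sum one. These functions are continuous.

Fix a number of rounds $N$ and put $m=\lfloor k/\sigma^2\rfloor$. A *script* selects at most $m$ rounds and assigns a node of $\mathcal C$ to each. There are at most $(1+N|\mathcal C|)^m$ scripts. Each script carries a weight, initially $1$, a $k\times n$ matrix $B$, initially $0$, and points $z_c\in\Omega$, initially $0$. It defines the continuous map $\phi(v)=\sum_c\lambda_c(Bv)z_c$ of $\Omega$ into itself.

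In each round let $\bar\phi$ be the weighted mean of these maps, and choose $v\in\Omega$ with $|v-\bar\phi(v)|\le\sigma/4$. Such a point exists by Brouwer's theorem, and finding it needs no evaluation of $F$. If $r(v)\le\varepsilon$, stop. Otherwise compute (32) and update each script in this order:

1. Multiply its weight by $1+\sigma\mathcal G/4$, where $\mathcal G=\langle\hat h,v-\phi(v)\rangle\in[-1,1]$.
2. Replace each $z_c$ by $\pi_\Omega(z_c-\frac\sigma2\lambda_c(Bv)\hat h)$.
3. If the script assigns a node $c$ to this round, replace $B$ by $B+(c-Bv)v^\top$.

**Theorem 4** *Let $\Omega$ be compact and convex, of diameter at most $D$. Let (3) hold with known $k\ge1$ and $L$ and an unknown matrix $P$. For $0<\varepsilon\le1/2$ and a suitable $N=O(\varepsilon^{-k-2}+\varepsilon^{-4}\ln(1/\varepsilon))$, the method above finds $v$ with $r(v)\le\varepsilon LD$ within $2N$ evaluations of $F$.*

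**Proof.** Suppose that the method does not stop in $N$ rounds. Given the points it visited, define a script round by round. It selects a round exactly when its current matrix satisfies $|Bv-Pv|>2\sigma$, and it then assigns a node $c$ with $|c-Pv|\le\sigma$. Since $|v|\le1$, step 3 changes the squared Frobenius norm of $B-P$ by at most

$$|c-Pv|^2-|Bv-Pv|^2\le-3\sigma^2.$$

This squared norm is initially at most $k$. So at most $m$ rounds are selected, and the script is one of those that were run.

In an unselected round, $\lambda_c(Bv)>0$ implies $|c-Pv|\le3\sigma$. By (33), $\sum_c\lambda_c\langle\hat h,v-u(c)\rangle\ge\sigma$. In a selected round this sum is at least $-1$. Step 2 gives

$$\sigma\lambda_c\langle\hat h,z_c-u(c)\rangle\le|z_c-u(c)|^2-|z_c^{\rm new}-u(c)|^2+\sigma^2\lambda_c^2/4.$$

Summing over nodes and rounds, we find for this script

$$\sum\mathcal G\ge\tfrac34\sigma N-2m-|\mathcal C|/\sigma.$$

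By the choice of $v$, the total weight grows by a factor of at most $1+\sigma^2/16$ per round. The weight of our script does not exceed the total. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we get

$$\sum\mathcal G\le\tfrac12\sigma N+\frac{4m}\sigma\ln(1+N|\mathcal C|).$$

Hence $\sigma^2N\le4|\mathcal C|+8m\sigma+16m\ln(1+N|\mathcal C|)$. This is false when $N$ is a large enough multiple of $\sigma^{-k-2}+\sigma^{-4}\ln(1/\sigma)$. ∎

Theorem 4 bounds evaluations only. Unlike the multilevel method, this method does exponential work between evaluations.

## 7 Game methods with functional and coupled constraints

Let the players also be subject to $g(v)\le0$, where $g=(g_1,\dots,g_m)$. Each $g_l$ is jointly convex and has a Lipschitz gradient. A component that depends on one player's strategy alone is an individual constraint; the others are coupled constraints.

Let $\Omega$ be compact, of diameter at most $D$, and let $|F|\le F_{\max}$ on $\Omega$. Assume Slater's condition with a known margin $\beta>0$: some $\hat v\in\Omega$ has $g_l(\hat v)\le-\beta$ for all $l$. Put $\bar p=1+2(F_{\max}+1)D/\beta$. The Lagrange functions of the players give the operator

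$$\hat F(v,p)=\big(F(v)+\nabla g(v)^\top p,\ -g(v)\big),\qquad(v,p)\in\Omega\times[0,\bar p]^m.\tag{34}$$

**Theorem 5** *Under these assumptions, let $F$ satisfy (3) with $k\ge1$ and known $P$, and let the Lipschitz constants and $F_{\max}$ be known. For $0<\varepsilon\le\min\{1,\beta\}/2$, the multilevel method applied to (34), followed by one projection step, finds $v\in\Omega$ such that $g_l(v)\le\varepsilon$ for all $l$ and*

$$\langle F(v),w-v\rangle\ge-\varepsilon(D+\bar p)$$

*for every $w\in\Omega$ with $g_l(w)\le\max\{0,g_l(v)\}$ for all $l$. In particular, no feasible deviation gains a player more than $\varepsilon(D+\bar p)$. The method uses $O(\varepsilon^{-\gamma_k}\ln^c(1/\varepsilon))$ evaluations of $F$, $g$ and $\nabla g$. The implied constant depends only on $k$, $m$, $L$, $D$, $\bar p$ and the Lipschitz constants of $g$ and $\nabla g$.*

**Proof.** The operator $\hat F$ differs from $(F,0)$ by the saddle operator of $\langle p,g(v)\rangle$, which is monotone and Lipschitz on the set in (34). So $\hat F$ satisfies (3) with the matrix $(P,0)$ and a larger constant. By Theorem 2 and (8), we obtain at the stated cost a pair $(v,p)$ such that

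$$\langle\hat F(v,p),(w-v,\ p'-p)\rangle\ge-\varepsilon\,|(w-v,\ p'-p)|\qquad\forall(w,p')\in\Omega\times[0,\bar p]^m.$$

Varying one multiplier shows that $g_l(v)\ge-\varepsilon$ if $p_l>0$, and that $g_l(v)\le\varepsilon$ if $p_l<\bar p$. Varying $v$ and using the convexity of $g$ gives

$$\langle F(v),w-v\rangle\ge-\varepsilon D-\langle p,g(w)-g(v)\rangle\qquad\forall w\in\Omega.\tag{35}$$

At $w=\hat v$ this yields $(\beta-\varepsilon)\sum_lp_l\le(F_{\max}+\varepsilon)D$. Hence $\sum_lp_l<\bar p$, and so $g_l(v)\le\varepsilon$ for all $l$. For $w$ as in the statement, $g_l(w)-g_l(v)\le\varepsilon$ whenever $p_l>0$. Now (35) gives the required inequality. The assertion about deviations follows from the convexity of each cost in its own variable. ∎
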